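# What a Little Bias Does to Variance Competitiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Kaplan proved that every query with an unbiased nonnegative estimator over coordinated samples has a *competitive* one. On each data vector, its second moment is within a constant factor of that of the best such estimator for the vector. We show that this depends on exact unbiasedness, and we determine how much is lost without it.

Call a nonnegative estimator $\varepsilon$-biased if its expectation is always within a factor $e^{\varepsilon}$ of the true value. Suppose that positive entries are sampled with probability at least $p$. For $0<\varepsilon\le1$ and $0\le\delta\le1$, the best ratio that $\delta$-biased estimators can guarantee against $\varepsilon$-biased ones, in the worst case over queries and sampling schemes, is
$$\Theta\Big(\sup_{j=1,2,\dots}\Big(1-\frac{\delta}{j\varepsilon}\Big)_+^2\Big(\frac{\varepsilon^2}{p}\Big)^{1/j}\Big),$$
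with absolute constants. For $\delta=\varepsilon$ this is $\Theta(1+\varepsilon/\sqrt p)$. For any fixed $\varepsilon$ and $\delta$ it is polynomial in $1/p$. The lower bound holds for the maximum of instances sampled at different rates. We also derive tight bounds for sum aggregates, and show that the worst-case ratio of the J estimator of Cohen and Kaplan, previously bounded by 84, is exactly 4.

## 1 Introduction

Consider a set of items, each with a nonnegative value in each of several *instances*, such as daily logs or the records of different monitors. In coordinated sampling [1], each item draws one random seed, and all instances use that seed to decide whether to keep the item. A typical query asks for the sum, over selected items, of a function $f(v)$ of the item's vector of values $v$. The standard answer is a *sum estimator*, which estimates $f$ on each item and adds the results.

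**Competitive estimators.** Cohen and Kaplan [5] characterized the functions that have an unbiased nonnegative estimator. They also showed that one estimator can serve all data nearly optimally: on every $v$, the second moment of their J estimator is at most 84 times the least that any unbiased nonnegative estimator achieves on $v$. Cohen obtained the ratio 4 with the L\* estimator [3], and then placed the best universal ratio between 1.44 and 3.375 [4]. In all of these results, both the estimator and its competitors are exactly unbiased.

**Why allow bias?** The usual reason to forbid bias is that it accumulates over items. A small *relative* bias does not. If each item estimate has expectation within 1% of its target, then so does the sum, and a user who accepts an error of a few percent has no reason to object. Such a bias can also reduce the variance greatly, because the last 1% of $f(v)$ may be visible only on very rare outcomes. Exchanging bias for variance is familiar in survey sampling [8, 6, 7] and in Monte Carlo simulation [9]. We know of no earlier study of its effect on competitiveness.

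**The question.** Is there a single slightly biased estimator that competes with all slightly biased estimators? If not, does it help to allow it more bias than its competitors?

Figure 1 shows the difficulty. Both $z_1$ and $z_2$ have a valid estimator that ignores the last positive entry. For $z_1$ it outputs the constant $\sqrt2$. For $z_2$ it adds $\sqrt2/q$ when the second entry is sampled.

Now take any one valid estimator. Seeds above $q$ do not distinguish $z_2$ from $z_0$, so they contribute at most $\sqrt2$ to the expectation on $z_2$. Another $\sqrt2$ must come from seeds below $q$. If half of it comes from $(q^2,q]$, the second moment on $z_1$ is at least $1/(2q)$. Otherwise the second moment on $z_2$ is at least $1/(2q^2)$. In both cases the ratio is $\Omega(1/q)$.

| data | maximum | allowed expectation | attainable second moment |
|---|---|---|---|
| $z_0=(1,0,0)$ | 1 | $[1/\sqrt2,\ \sqrt2]$ | $O(1)$ |
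| $z_1=(1,2,0)$ | 2 | $[\sqrt2,\ 2\sqrt2]$ | $O(1)$ |
| $z_2=(1,2,4)$ | 4 | $[2\sqrt2,\ 4\sqrt2]$ | $O(1/q)$ |

*Figure 1: Estimating the maximum when the expectation may be off by a factor $\sqrt2$. Positive entries of the three instances are sampled when the seed is at most $1$, $q$ and $q^2$, respectively.*

### Highlights of the results

**A tight trade-off.** Let $p$ be a lower bound on the sampling probability of positive entries. Theorem 5.1 gives the worst-case ratio of $\delta$-biased against $\varepsilon$-biased estimators, up to absolute constants when $\varepsilon,\delta\le 1$. For every fixed $\varepsilon\in(0,1]$ and $\delta\ge0$, the ratio has order
$$p^{-1/(\lfloor\delta/\varepsilon\rfloor+1)}.$$
So an estimator whose expectation may be wrong by a factor of 100 still cannot be $O(1)$-competitive against estimators whose expectation is within 1%.

**Natural hard queries.** The lower bound is attained by $f(v)=\max_i v_i$ under probability proportional to size (PPS) sampling with different thresholds (Theorem 7.2). A weaker polynomial bound holds for the log-ratio of two instances with the same threshold (Theorem 7.3).

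**The thinned J estimator.** The matching upper bound comes from an estimator that gives up part of each increment of the J estimator. The same analysis shows that the J estimator itself has ratio exactly 4 among unbiased estimators (Corollary 4.3).

**Sum aggregates.** Let $N=\varepsilon^2/p\ge16$, and compare mean squared error with the error bound obtained by tuning an $\varepsilon$-biased estimator to each item. In the worst case, unbiased estimators of the sum lose a factor $\Theta(N)$, even if they are nonlinear. Nonnegative sum estimators, with any bias, lose $\Theta(\min\{\log N/\log\log N,\ 1/\varepsilon\}^2)$. A constant factor is attainable once both restrictions are dropped (Theorem 8.1).

## 2 Coordinated sampling of one item

We use the model of [5]. The data is a vector $v$ in a domain $\mathbf V\subseteq\mathbb R^r_{\ge0}$, and the seed $u$ is uniform on $(0,1]$. Entry $i$ is sampled when $v_i\ge\tau_i(u)$, where $\tau_i$ is continuous and non-decreasing. PPS sampling is the case of linear $\tau_i$. The *outcome* $S(u,v)$ consists of the seed and the sampled entries with their values.

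Smaller seeds reveal more:
$$S(\rho,z)=S(\rho,v)\ \Longrightarrow\ S(u,z)=S(u,v)\quad\text{for all }u\ge\rho. \tag{1}$$

A *problem* consists of a domain, a sampling scheme and a function $f:\mathbf V\to\mathbb R_{\ge0}$. Its *lower bound function* is
$$\underline f^{(v)}(u)=\inf\{f(z): z\in\mathbf V,\ S(u,z)=S(u,v)\}.$$
This function is non-increasing in $u$ and is at most $f(v)$. By (1), an outcome with seed $\rho$ determines it on $[\rho,1]$.

**Resolution.** A problem has *resolution* $p\in(0,1]$ if $\underline f^{(v)}(p)=f(v)$ for all $v$. This holds whenever every positive entry is sampled with probability at least $p$, because the outcome at seed $p$ then identifies $v$. For example, integer data under PPS sampling with threshold $1/p$ has resolution $p$. Our upper bounds use only the resolution, and our hard problems satisfy the stronger condition on sampling probabilities.

## 3 Estimators and bias

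An *estimator* $\hat f$ is a nonnegative function of the outcome. We write its value as $\hat f(u,v)$, assume it is measurable in $u$, and denote its second moment by
$$M(\hat f,v)=\int_0^1\hat f(u,v)^2\,du.$$
It is *$\varepsilon$-biased* if
$$e^{-\varepsilon}f(z)\le\int_0^1\hat f(u,z)\,du\le e^{\varepsilon}f(z)\qquad\text{for all }z\in\mathbf V.$$

**Competitiveness.** Let $\mathrm{OPT}_\varepsilon(v)$ be the infimum of $M(\hat f,v)$ over $\varepsilon$-biased estimators. A competitor may thus be tuned to $v$, but must be valid on the whole domain. An estimator has *ratio $c$ against bias $\varepsilon$* if $M(\hat f,v)\le c\,\mathrm{OPT}_\varepsilon(v)$ for all $v$. The case $\varepsilon=0$ is the variance competitiveness of [5].

Let $R(\varepsilon,\delta,p)$ be the infimum of those $c$ for which every problem of resolution $p$ has a $\delta$-biased estimator with ratio $c$ against bias $\varepsilon$.

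Large ratios of second moments are also large ratios of variances. Indeed, $\mathrm{OPT}_\varepsilon(v)\ge e^{-2\varepsilon}f(v)^2$. So if a $\delta$-biased estimator has $M(\hat f,v)\ge2e^{2\varepsilon+2\delta}\mathrm{OPT}_\varepsilon(v)$, its variance on $v$ is at least $M(\hat f,v)/2$.

**Notation.** Throughout, $x_+=\max\{x,0\}$ and
$$\beta=e^{-2\varepsilon},\qquad\gamma=e^{-2\delta},\qquad\kappa=\delta/\varepsilon,\qquad N=\max\{1,\varepsilon^2/p\}.$$
We often use $1-\beta\le2\varepsilon$.

## 4 The lower bound function and the price of a level

Fix $v$. For integers $t\ge0$ put
$$F_t=\underline f^{(v)}(2^{-t}),\qquad I_t=(F_{t-1},F_t],$$
where $F_{-1}=0$. We think of $y\in I_t$ as a *level* that is first certified at the seed $2^{-t}$. For $0\le y\le f(v)$, define the *price* of level $y$ and the cumulative price by
$$\lambda(y)=\max\Big\{y,\ \sup_{t\ge0}2^t(y-F_t)\Big\},\qquad\Lambda(y)=\int_0^y\lambda(x)\,dx.$$
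The definition gives
$$\Lambda(y)\ge y^2/2,\qquad\text{and}\qquad\lambda(y)\ge2^{t-1}(y-F_{t-1})\ \text{ for all }t\ge0. \tag{2}$$
We use $\Lambda$ where [5] uses the lower hull of $\underline f^{(v)}$. It describes the cost of reaching every expectation $y\le f(v)$.

**Lemma 4.1.** *Let $0\le y\le f(v)$. Let $g\ge0$ satisfy $\int_0^1g\ge y$, and $\int_\rho^1g\le\underline f^{(v)}(\rho)$ for all $\rho\in(0,1]$. Then $\int_0^1g^2\ge2\Lambda(y)$.*

**Proof.** For $h>0$ let $\theta(h)=\min\{h,\ \inf_t(F_t+h2^{-t})\}$. Then $\lambda(x)>h$ exactly when $x>\theta(h)$, so
$$\Lambda(y)=\int_0^\infty(y-\theta(h))_+\,dh.$$
By the assumptions on $g$,
$$y-h\le\int_0^1(g-h)\qquad\text{and}\qquad y-F_t-h2^{-t}\le\int_0^{2^{-t}}(g-h).$$
Hence $(y-\theta(h))_+\le\int_0^1(g-h)_+$. Integrating over $h$ gives $\Lambda(y)\le\frac12\int_0^1g^2$. ∎

The J estimator of [5] outputs $2^{t+1}|I_t|$ when $u\in(2^{-t-1},2^{-t}]$. For a constant $y\ge0$, let $J_y$ be the estimator that outputs $2^{t+1}|I_t\cap(0,y]|$ there. It is the J estimator of $\min\{f,y\}$, and its expectation is $\min\{\lim_tF_t,\ y\}$.

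**Lemma 4.2.** *For $0\le y\le f(v)$,*
$$M(J_y,v)=\sum_{t\ge0}2^{t+1}|I_t\cap(0,y]|^2\le8\Lambda(y).$$

**Proof.** By (2), the integral of $\lambda$ over $I_t\cap(0,y]$ is at least $2^{t-2}|I_t\cap(0,y]|^2$. Sum over $t$. ∎

**Corollary 4.3.** *On every problem that has an unbiased nonnegative estimator, J has ratio 4 against bias 0. No smaller constant holds for all such problems.*

**Proof.** Let $\hat f$ be unbiased. By (1) and nonnegativity, $\int_\rho^1\hat f(u,v)\,du\le f(z)$ for every $z$ with $S(\rho,z)=S(\rho,v)$. So Lemma 4.1 applies with $y=f(v)$, and
$$M(J,v)\le8\Lambda(f(v))\le4M(\hat f,v).$$

For tightness, take $\mathbf V=\{0,1\}$ and $f(v)=v$, and sample the value 1 with probability $\rho\in(1/2,1)$. On $v=1$, J has second moment 4, and the inverse-probability estimator has second moment $1/\rho$. Let $\rho\to1$. ∎

The two lemmas also determine the biased optimum within a factor of 4.

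**Lemma 4.4.** *In a problem of resolution $p$, let $y=\beta f(v)$. Then*
$$2\Lambda(y)\ \le\ \beta\,\mathrm{OPT}_\varepsilon(v)\ \le\ M(J_y,v)\ \le\ 8\Lambda(y).$$

**Proof.** If $\hat f$ is $\varepsilon$-biased, then $e^{-\varepsilon}\hat f$ has expectation in $[\beta f(z),f(z)]$ on every $z$. As in the previous proof, Lemma 4.1 applies to $g=e^{-\varepsilon}\hat f(\cdot,v)$. This gives the first inequality.

For the second, keep $y$ fixed and define, for all data $z$,
$$\hat g(u,z)=J_y(u,z)+\frac{(\beta f(z)-y)_+}{p}\,\mathbf 1[u\le p].$$
This is an estimator, because outcomes with $u\le p$ determine $f(z)$. Its expectation is $\min\{f(z),y\}+(\beta f(z)-y)_+$, which lies in $[\beta f(z),f(z)]$. So $e^\varepsilon\hat g$ is $\varepsilon$-biased. On $v$ the added term vanishes, and the second moment of $e^\varepsilon\hat g$ is $M(J_y,v)/\beta$.

The last inequality is Lemma 4.2. ∎

## 5 The trade-off

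Define
$$\Gamma=\sup_{j=1,2,\dots}\ (1-\kappa/j)_+^2\,N^{1/j}.$$
Letting $j\to\infty$ shows that $\Gamma\ge1$. For the same reason, the value is unchanged if $N$ is replaced by $\varepsilon^2/p$.

**Theorem 5.1.** *For all $0<\varepsilon\le1$, $\delta\ge0$ and $0<p\le1$,*
$$\tfrac1{64}\,e^{-2\varepsilon-4\delta}\,\Gamma\ \le\ R(\varepsilon,\delta,p)\ \le\ 168\,e^{2\varepsilon+2\delta}\,\Gamma.$$
*The lower bound holds for the maximum of at most $\lfloor2\kappa\rfloor+2$ instances under PPS sampling.*

**Corollary 5.2.** *Let $0<\varepsilon\le1$.*

- *$R(\varepsilon,0,p)=\Theta(1+\varepsilon^2/p)$ and $R(\varepsilon,\varepsilon,p)=\Theta(1+\varepsilon/\sqrt p)$.*
- *For fixed $\varepsilon$ and fixed $\delta\ge0$, $R(\varepsilon,\delta,p)=\Theta\big(p^{-1/(\lfloor\delta/\varepsilon\rfloor+1)}\big)$, with constants that depend on $\varepsilon$ and $\delta$.*
- *Along any sequence of parameters with $\delta\le1$ and $N\to\infty$, the ratio $R$ stays bounded if and only if $\delta=\Omega(\varepsilon\log N)$.*

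**Proof.** The first nonzero term in $\Gamma$ has index $m=\lfloor\kappa\rfloor+1$, so
$$(1-\kappa/m)^2N^{1/m}\le\Gamma\le N^{1/m}.$$
This gives the first two claims and sufficiency in the third. The term with $j=\lfloor2\kappa\rfloor+1$ gives $\Gamma\ge\frac14N^{1/(2\kappa+1)}$, which implies necessity. ∎

We construct the estimator for the upper bound next, and complete the proof of the theorem in Section 7.

## 6 The thinned J estimator

Consider a problem of resolution $p$. Fix $v$ and write $Y=f(v)$. All estimates below are zero if $Y=0$, so assume $Y>0$.

By Lemma 4.4, the best competitor pays only for levels up to $\beta Y$. An estimator that reaches level $y$ must allow for the possibility that $Y=y$. It should therefore collect only part of this level when its price is far above that of level $\beta y$.

For $0<y\le Y$ define
$$\ell(y)=\frac{\varepsilon\lambda(y)}{y},\qquad w(y)=\min\{N,\max\{1,\ell(y)\}\},\qquad\varphi(y)=\min\Big\{1,\sqrt{\frac{\Gamma\,w(\beta y)}{w(y)}}\Big\}.$$
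The *thinned J estimator* is
$$\hat f^{(\varphi)}(u,v)=e^{\delta}\,2^{t+1}\int_{I_t}\varphi(y)\,dy\qquad\text{for }u\in(2^{-t-1},2^{-t}].$$

We need two properties of $\ell$. If $2^{-t}\le p$ then $F_t=Y$, so the term with index $t$ does not affect $\lambda$ on $[0,Y]$. Thus $\lambda$ is a maximum of finitely many affine functions with slopes in $[1,1/p]$, and $\lambda(0)=0$. By convexity, $\ell$ and $w$ are non-decreasing. The bound on the slopes gives $\lambda(y)\le\lambda(\beta y)+2\varepsilon y/p$, and hence
$$\ell(y)\le\ell(\beta y)+2N. \tag{3}$$

**Lemma 6.1.** *The thinned J estimator is well defined and $\delta$-biased.*

**Proof.** An outcome with seed $u\le2^{-t}$ determines $F_0,\dots,F_t$. These determine $\lambda$ on $[0,F_t]$, since the terms with larger indices are nonpositive there. So the estimate depends only on the outcome.

The expectation is $e^\delta\int_0^Y\varphi$, which is at most $e^\delta Y$. Put $\psi=1-\varphi$. It remains to show that $\int_0^Y\psi\le(1-\gamma)Y$.

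We first claim that for every $y\in(0,Y]$,
$$\sum_{i\ge0}\psi(\beta^iy)\le\kappa. \tag{4}$$
Let $K_i=w(\beta^iy)/w(\beta^{i+1}y)$. Each $K_i$ is at least 1, and products of consecutive $K_i$ telescope. Since $1\le w\le N$, any finite set of the $K_i$ has product at most $N$. Take any $j$ indices at which $\psi(\beta^iy)>0$. By the inequality of arithmetic and geometric means, and then the definition of $\Gamma$, their terms add up to
$$j-\sqrt\Gamma\sum_iK_i^{-1/2}\ \le\ j-j\sqrt\Gamma\,N^{-1/(2j)}\ \le\ j-j(1-\kappa/j)=\kappa.$$
This proves (4).

Integrating (4) against $dy/y$ over $(\beta Y,Y]$ gives
$$\int_0^Y\psi(y)\,\frac{dy}y\le2\varepsilon\kappa=2\delta.$$
Since $0\le\psi\le1$, we have $\psi(y)\le\gamma Y\psi(y)/y+(1-\gamma Y/y)_+$. Therefore
$$\int_0^Y\psi\ \le\ 2\delta\gamma Y+(1-\gamma)Y-\gamma Y\ln(1/\gamma)\ =\ (1-\gamma)Y.\qquad∎$$

**Computing the estimate.** The estimate is zero when $t>\lceil\log_2(1/p)\rceil$. Otherwise it takes $t+1$ evaluations of the lower bound function and one integral of an explicit function of one variable. When $\delta=0$ we have $\Gamma=N$ and $\varphi\equiv1$, and the estimator is J.

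### 6.1 Competitiveness of the thinned J estimator

**Theorem 6.2.** *On every problem of resolution $p$, the thinned J estimator has ratio $168\,e^{2\varepsilon+2\delta}\,\Gamma$ against bias $\varepsilon$.*

**Proof.** We bound the contributions of the levels below and above $\beta Y$ separately. Let
$$a_t=\int_{I_t\cap(0,\beta Y]}\varphi,\qquad b_t=\int_{I_t\cap(\beta Y,Y]}\varphi,$$
so that $M(\hat f^{(\varphi)},v)=e^{2\delta}\sum_t2^{t+1}(a_t+b_t)^2$. Since $\varphi\le1$, Lemma 4.2 gives
$$\sum_t2^{t+1}a_t^2\le8\Lambda(\beta Y). \tag{5}$$

For the upper levels, note that $\ell(y)\le\ell(\beta y)+2w(y)$. Indeed, if $\ell(y)\le N$ then $\ell(y)\le w(y)$. Otherwise $w(y)=N$, and (3) applies. Multiplying by $\varphi(y)^2$ and using $\Gamma\ge1$,
$$\varphi(y)^2\ell(y)\le\ell(\beta y)+2\Gamma w(\beta y)\le3\Gamma\max\{1,\ell(\beta y)\}.$$
Equivalently,
$$\varphi(y)^2\lambda(y)\le A(y),\qquad\text{where }A(y)=3\Gamma\max\Big\{\frac y\varepsilon,\ \frac{\lambda(\beta y)}\beta\Big\}. \tag{6}$$
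The function $A$ is non-decreasing.

Suppose that $I_t\cap(\beta Y,Y]=(y_0,y_1]$ has length $\Delta>0$. Since $y_0\ge F_{t-1}$, (2) and (6) show that on this interval
$$\varphi(y)\le2^{(1-t)/2}\sqrt{A(y)}\,(y-y_0)^{-1/2}.$$
The factor $\sqrt{A(y)}$ is non-decreasing and $(y-y_0)^{-1/2}$ is decreasing. Chebyshev's integral inequality, followed by Cauchy–Schwarz, gives
$$\int_{y_0}^{y_1}\frac{\sqrt{A(y)}}{\sqrt{y-y_0}}\,dy\ \le\ \frac{2\sqrt\Delta}{\Delta}\int_{y_0}^{y_1}\sqrt A\ \le\ 2\Big(\int_{y_0}^{y_1}A\Big)^{1/2}.$$
Thus $2^{t+1}b_t^2\le16\int_{y_0}^{y_1}A$. Summing over $t$,
$$\sum_t2^{t+1}b_t^2\le16\int_{\beta Y}^YA\le48\Gamma\Big(\frac{(1-\beta^2)Y^2}{2\varepsilon}+\frac{\Lambda(\beta Y)}{\beta^2}\Big)\le\frac{240\,\Gamma\,\Lambda(\beta Y)}{\beta^2}. \tag{7}$$
The last step uses $1-\beta^2\le4\varepsilon$, and $Y^2\le2\Lambda(\beta Y)/\beta^2$ from (2).

We combine (5) and (7) by the triangle inequality. Since $(\sqrt8+\sqrt{240})^2<336$,
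$$M(\hat f^{(\varphi)},v)\le336\,e^{2\delta}\,\Gamma\,\Lambda(\beta Y)/\beta^2.$$
By Lemma 4.4, $\Lambda(\beta Y)\le\beta\,\mathrm{OPT}_\varepsilon(v)/2$, which completes the proof. ∎

## 7 Proof of Theorem 5.1

Lemma 6.1 and Theorem 6.2 give the upper bound. For the lower bound we use data vectors that separate from one another one at a time as the seed decreases. Families with this structure also underlie Cohen's constant lower bounds for unbiased estimators [4].

**Lemma 7.1.** *Let $1\ge\rho_1\ge\dots\ge\rho_j>\rho_{j+1}=0$. Suppose that $z_0,\dots,z_j$ satisfy $S(u,z_i)=S(u,z_j)$ whenever $u>\rho_{i+1}$. Then every $\delta$-biased estimator satisfies*
$$e^{-\delta}f(z_j)-e^{\delta}f(z_0)\le\sum_{i=1}^j\sqrt{\rho_i\,M(\hat f,z_i)}.$$

**Proof.** The expectation on $z_j$ is at least $e^{-\delta}f(z_j)$, and it equals
$$\int_{\rho_1}^1\hat f(u,z_0)\,du+\sum_{i=1}^j\int_{\rho_{i+1}}^{\rho_i}\hat f(u,z_i)\,du.$$
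The first integral is at most $e^\delta f(z_0)$ by nonnegativity. Apply Cauchy–Schwarz to each of the others. ∎

**The hard problem $P_j$.** For an integer $j\ge1$, put
$$K=N^{1/j},\qquad\rho_0=1,\qquad\rho_l=pK^{j-l}\quad(1\le l\le j).$$
Since $\varepsilon\le1$, all the $\rho_l$ lie in $[p,1]$. There are $j+1$ instances, numbered from 0, and
$$\mathbf V=\prod_{l=0}^j\{0,\beta^{-l}\},\qquad\tau_l(u)=u\,\beta^{-l}/\rho_l,\qquad f(v)=\max_lv_l.$$
A positive entry of instance $l$ is sampled exactly when $u\le\rho_l$, so $P_j$ has resolution $p$. The lower bound function equals the largest sampled value, or 0 if no entry is sampled.

**Theorem 7.2.** *Let $0<\varepsilon\le1$ and $j>\kappa$. If a $\delta$-biased estimator for $P_j$ has ratio $c$ against bias $\varepsilon$, then*
$$c\ge\tfrac1{16}\,e^{-2j\varepsilon}\,(1-\kappa/j)^2\,N^{1/j}.$$

**Proof.** Let $z_i=(1,\beta^{-1},\dots,\beta^{-i},0,\dots,0)$, so that $f(z_i)=\beta^{-i}$. These vectors satisfy the hypothesis of Lemma 7.1.

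Suppose first that $K<4$. The lower bound function of $z_0$ is identically 1, so Lemma 4.4 gives $\mathrm{OPT}_\varepsilon(z_0)\le2\beta\le2$. A $\delta$-biased estimator has second moment at least $e^{-2\delta}$ on $z_0$. Hence $c\ge e^{-2\delta}/2\ge e^{-2j\varepsilon}K/16$, as required.

Now let $K\ge4$. Then $N=\varepsilon^2/p$, and $\rho_l=\varepsilon^2K^{-l}$ for $l\ge1$.

We bound $\mathrm{OPT}_\varepsilon(z_i)$ for $i\ge1$. Lemma 4.4 truncates at $y=\beta^{-(i-1)}$, which removes the last step of the lower bound function. What remains is
$$\min\{\underline f^{(z_i)}(u),\,y\}=1+\sum_{l=1}^{i-1}(1-\beta)\beta^{-l}\,\mathbf 1[u\le\rho_l].$$
The J estimate is linear in the lower bound function. For a unit step $\mathbf 1[u\le\rho]$, its second moment is $2^{t+1}\le4/\rho$, where $t$ is least with $2^{-t}\le\rho$. By the triangle inequality and $1-\beta\le2\varepsilon$,
$$\sqrt{\mathrm{OPT}_\varepsilon(z_i)}\ \le\ \beta^{-1/2}\sum_{l=0}^{i-1}4\beta^{-l}K^{l/2}\ \le\ 8\beta^{-j}K^{(i-1)/2}.$$
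The last step uses $K\ge4$.

Each term on the right of Lemma 7.1 is therefore at most $8\varepsilon\beta^{-j}\sqrt{c/K}$. Multiplying the inequality of that lemma by $\beta^j$, we get
$$8j\varepsilon\sqrt{c/K}\ \ge\ e^{-\delta}-e^{\delta-2j\varepsilon}\ =\ 2e^{-j\varepsilon}\sinh(j\varepsilon-\delta)\ \ge\ 2e^{-j\varepsilon}(j\varepsilon-\delta).$$
Divide by $8j\varepsilon$ and square. ∎

**Completing the proof of Theorem 5.1.** Let $j_0=\lfloor2\kappa\rfloor+1$. The term of $\Gamma$ with index $j_0$ is at least $N^{1/j_0}/4$, and every later term is at most $N^{1/j_0}$. So some $j$ with $\kappa<j\le j_0$ has a term of at least $\Gamma/4$. For this $j$ we have $j\varepsilon\le2\delta+\varepsilon$, and Theorem 7.2 gives $R\ge e^{-2\varepsilon-4\delta}\,\Gamma/64$. ∎

### 7.1 Two instances sampled at the same rate

The problems $P_j$ use very different thresholds. A polynomial loss occurs with equal thresholds too.

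**Theorem 7.3.** *Fix $0<\varepsilon\le1$ and $\delta\ge0$. For an integer $m\ge1/\gamma$, let $p=2^{-m}$, $\mathbf V=[p,1]^2$, $\tau_1(u)=\tau_2(u)=u$ and $f(v)=|\log_2(v_1/v_2)|$. Every $\delta$-biased estimator has ratio $\Omega(p^{-\gamma(1-\beta)})$ against bias $\varepsilon$, with a constant that depends only on $\varepsilon$.*

**Proof.** For $0\le s\le m$ let $x_s=(1,2^{-s})$. This vector has $f(x_s)=s$ and $F_t=\min\{t,s\}$. By Lemma 4.4,
$$\beta\,\mathrm{OPT}_\varepsilon(x_s)\le\sum_{t=1}^{\lceil\beta s\rceil}2^{t+1}\le8\cdot2^{\beta s}.$$
Let $s_0=\lfloor\gamma m\rfloor-1$. Apply Lemma 7.1 with $j=m-s_0$, $z_i=x_{s_0+i}$ and $\rho_i=2^{1-s_0-i}$ for $1\le i\le j$. For an estimator with ratio $c$, it gives
$$1\le e^\delta(\gamma m-s_0)\le4\sqrt{c/\beta}\,\sum_{s>s_0}2^{-(1-\beta)s/2}.$$
Summing the geometric series, $c=\Omega(2^{(1-\beta)s_0})=\Omega(p^{-\gamma(1-\beta)})$. ∎

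## 8 Sum aggregates

A *data set* $D$ is a list $v^1,\dots,v^n\in\mathbf V$ of any length, whose items have pairwise independent seeds. We wish to estimate $T=\sum_hf(v^h)$. Suppose each item used an $\varepsilon$-biased estimator tuned to its own vector. Bounding variances by second moments, the mean squared error would be at most a constant times
$$B_\varepsilon(D)=\sum_h\mathrm{OPT}_\varepsilon(v^h)+\varepsilon^2T^2.$$

A real function $G$ of the $n$ outcomes has *error ratio* $c\ge1$ if $\mathsf E(G-T)^2\le c\,B_\varepsilon(D)$ for all $D$. It is a *sum estimator* if it adds the values of one fixed nonnegative item estimator, which may have any bias.

**Theorem 8.1.** *Let $0<\varepsilon\le1$, $N\ge16$ and $L=\ln N/\ln\ln N$. In the worst case over problems of resolution $p$, the best error ratio is*

1. *$\Theta(N)$ for unbiased estimators of $T$, including nonlinear and signed ones;*
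2. *$\Theta(\min\{L,1/\varepsilon\}^2)$ for sum estimators;*
3. *at most 24 for unrestricted estimators.*

The third part shows that $B_\varepsilon$ is attainable, so the first two losses are due to the restrictions. Its proof combines Lemma 4.4 with the old idea of discounting the largest observation [6, 7]. The lower bound in the first part is a two-point argument in the style of [2].

**Proof.** *Part 1.* The sum of the J estimates has error ratio $O(N)$, by Theorem 6.2 with $\delta=0$.

For the lower bound use $P_1$, where Lemma 4.4 gives $\mathrm{OPT}_\varepsilon(z_i)=O(1)$ for $i=0,1$. Let $D_i$ consist of $n=\lceil1/\varepsilon^2\rceil$ copies of $z_i$, with total $T_i$. Then $B_\varepsilon(D_i)=O(\varepsilon^2n^2)$ and $d=T_1-T_0\ge2\varepsilon n$.

Let $G_i$ be the estimate on $D_i$, using the same seeds for both data sets. Let $\mathcal E$ be the event that some seed is at most $p$. Its probability $q$ satisfies $q\le np\le2/N\le1/8$, and $G_0=G_1$ outside $\mathcal E$. Unbiasedness gives
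$$d=\mathsf E[(G_1-T_1)\mathbf 1_{\mathcal E}]-\mathsf E[(G_0-T_0)\mathbf 1_{\mathcal E}]+qd.$$
By Cauchy–Schwarz, one of the two mean squared errors is at least $(1-q)^2d^2/(4q)=\Omega(N\varepsilon^2n^2)$.

*Part 2.* The zero estimator has error ratio $1/\varepsilon^2$. If $L\le1/\varepsilon$, use the thinned J estimator with $\delta=L\varepsilon$. Then $\Gamma\le N^{1/L}=\ln N=O(L^2)$. The variance of the sum is $O(L^2)\sum_h\mathrm{OPT}_\varepsilon(v^h)$, and its squared bias is $O(L^2\varepsilon^2T^2)$.

For the lower bound, let $j$ be the largest integer with $j^{2j}\le N$ and $j\le1/\varepsilon$. Then $j=\Theta(\min\{L,1/\varepsilon\})$. Suppose that an item estimator $\hat f$ yields error ratio $c$ on $P_j$. We may assume $\sqrt c\le j/4$, since otherwise we are done.

Taking $n$ copies of $v$ and letting $n\to\infty$ shows that the bias of $\hat f$ on $v$ is at most $\sqrt c\,\varepsilon f(v)\le(j\varepsilon/4)f(v)$ in absolute value. As $j\varepsilon\le1$, the estimator is $\delta$-biased for $\delta=j\varepsilon/2$.

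Taking one copy of $v$, and using $f(v)^2\le e^{2}\,\mathrm{OPT}_\varepsilon(v)$, shows that
$$M(\hat f,v)\le2c\big(\mathrm{OPT}_\varepsilon(v)+\varepsilon^2f(v)^2\big)+2f(v)^2=O(c)\,\mathrm{OPT}_\varepsilon(v).$$
Theorem 7.2 with $\kappa=j/2$ now gives $c=\Omega(N^{1/j})=\Omega(j^2)$.

*Part 3.* Let $X_h$ be the J estimate of item $h$, and let $G=\sum_hX_h-\max_hX_h$.

For the analysis write $X_h=U_h+Z_h$, where $U_h$ is the value of $J_{\beta f(v^h)}$. Both parts are nonnegative. By Lemma 4.4,
$$\sigma^2:=\sum_h\mathsf EU_h^2\le4\sum_h\mathrm{OPT}_\varepsilon(v^h).$$
Also $\mu:=\sum_h\mathsf EZ_h=(1-\beta)T\le2\varepsilon T$.

Let $W=\sum_hZ_h-\max_hZ_h$. For each $h$ we have $W\le\sum_{h'\ne h}Z_{h'}$, so $W^2\le\sum_h\sum_{h'\ne h}Z_hZ_{h'}$. Pairwise independence gives $\mathsf EW^2\le\mu^2$. Since $W\ge0$, it follows that $\mathsf E(W-\mu)^2\le2\mu^2$.

Put $\xi=\max_hX_h-\max_hZ_h$, so that $0\le\xi\le\max_hU_h$. Then
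$$G-T=\sum_h(U_h-\mathsf EU_h)-\xi+(W-\mu).$$
The three terms have $L_2$ norms at most $\sigma$, $\sigma$ and $\sqrt2\mu$. By Cauchy–Schwarz,
$$\mathsf E(G-T)^2\le\Big(4\sqrt{\textstyle\sum_h\mathrm{OPT}_\varepsilon(v^h)}+2\sqrt2\,\varepsilon T\Big)^2\le24\,B_\varepsilon(D).\qquad∎$$

## Conclusion

The constant competitive ratio of [5] does not extend to any fixed positive bias. The worst-case ratio becomes polynomial in $1/p$, and its exponent drops by one step each time our bias allowance reaches another multiple of the competitor's. For sum aggregates, both exact unbiasedness and estimation one item at a time can cost an unbounded factor.

Our bounds are worst-case over queries, and we have not optimized their constants. It remains open to find the leading constant of $R(\varepsilon,\delta,p)$ as $p\to0$, and the exact exponents of particular queries such as the log-ratio.
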